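# A Telescoping Proof of the Lie Bracket Formula for Scalar Extremum Seeking with Non-Commutative Maps

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short proof is given of a theorem of Feiling et al. (2019): for a scalar cost and generating functions of class $C^2$, any four consecutive steps of their two-point extremum seeking algorithm, after two start-up steps, produce a Lie bracket up to an error $O(h^{3/2})$. The proof rests on the observation that the update telescopes to leading order, so that the bracket is a single sum over one period. The same argument covers their single-point algorithm. If the gradient points away from the minimizer and the gain is positive, semi-global practical convergence of both algorithms follows by one induction.

**Keywords:** Extremum Seeking, Non-Commutative Maps, Lie Brackets, Averaging, Discrete-Time Systems

## 1. INTRODUCTION

Extremum seeking (ES) methods minimize an unknown cost by perturbing its argument periodically and feeding back the measured values. In continuous time, the slow motion of many such schemes is described by a Lie bracket (Dürr et al. (2013)), and large families of vector fields are known for which this bracket is a descent direction (Grushkovskaya et al. (2018)). Feiling et al. (2018) obtained discrete-time counterparts by composing Euler or Heun steps that do not commute. Their construction has been extended to general multivariable exploration sequences by Feiling et al. (2022) and to higher-order brackets by Abdelfattah et al. (2027).

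A Heun step evaluates the cost away from the trajectory, which is not possible in ES. Feiling et al. (2019) therefore introduced a two-point rule that uses two past measurements. Their central result (Theorem 3 there) states that four steps of this rule still produce the Lie bracket. To our knowledge, the only published proof is the one in their appendix; the other works on non-commutative maps cited above treat rules without memory. That proof fixes the phase of the exploration sequence and expands four evaluations separately. It then unrolls the recursion for each of four displacements, expands again, and collects the resulting terms and two sums of remainders.

The contribution of this note is a proof without this unrolling and collecting. To leading order, the two-point update is a difference of consecutive terms of the exploration sequence itself. Hence all displacements are known at once, and the bracket is one sum over a period, whatever the starting phase. For scalar problems with $C^2$ data, this gives Theorem 3 of Feiling et al. (2019), as well as their Lemma 1 and Theorem 1 on the single-point rule. We also prove their convergence results (Theorems 2 and 4 there), with an entrance time that necessarily depends on the step size. No result from the literature is used in the proofs.

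The algorithms and the four-step formulas are due to Feiling et al. (2018, 2019). We use the same analytic tools as they do, namely a Lipschitz bound and Taylor's formula. Writing a periodic term of zero mean as a difference is the classical device of averaging theory, see, e.g., Bai et al. (1988) and, for discrete-time ES, Jbara et al. (2026). The resulting sum is a discrete analogue of the iterated integrals in Dürr et al. (2013), and a related double sum appears in (Feiling et al., 2022, Theorem 1).

**Notation.** We write $\mathcal U^\delta_{x^*}:=\{x\in\mathbb R:|x-x^*|\le\delta\}$ and $[f,g]:=g'f-f'g$. Throughout, $\mathcal V\subset\mathbb R$ is a bounded convex set. As in Feiling et al. (2018), $O(h^q)$ denotes a term bounded by $Ch^q$ for all small $h>0$, the other data being fixed. We call the term *uniform* if the bound holds for all $h\in(0,1]$ with $C$ depending only on $\mathcal V$ and on the functions $J,f,g$ below.

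## 2. PROBLEM STATEMENT

Consider the problem

$$\min_{x\in\mathbb R}J(x),\tag{1}$$

where only values of $J$ can be measured. We assume throughout that $J,f,g\in C^2(\mathbb R,\mathbb R)$. Given 4-periodic exploration sequences $u_\ell,v_\ell$, define

$$F_\ell(x):=f(J(x))u_\ell+g(J(x))v_\ell,\qquad \ell\in\mathbb Z.\tag{2}$$

In both algorithms $(u_0,\dots,u_3)=(1,0,-1,0)$, and $h>0$ is the step size. The *single-point algorithm* uses $(v_0,\dots,v_3)=(0,1,0,-1)$ and

$$x_{\ell+1}=x_\ell+\sqrt h\,F_\ell(x_\ell),\qquad \ell\ge0.\tag{3}$$

The *two-point algorithm* uses $(v_0,\dots,v_3)=(0,-1,0,1)$, the initialization $x_{-2}=x_{-1}=x_0$, and

$$x_{\ell+1}=x_\ell+\frac{\sqrt h}{2}\big(F_{\ell-2}(x_{\ell-2})+F_{\ell-1}(x_{\ell-1})\big),\qquad \ell\ge0.\tag{4}$$

The task is to determine $x_{k+4}-x_k$ up to $O(h^{3/2})$. Two elementary facts are needed. First, in both cases

$$F_{\ell+2}=-F_\ell.\tag{5}$$

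Secondly, each iterate depends continuously on $h\in[0,1]$ and is therefore bounded, so

$$x_{\ell+1}-x_\ell=O(\sqrt h).\tag{6}$$

If the points evaluated in a step lie in $\mathcal V$, then (6) is uniform. Indeed, the step has length at most $M\sqrt h$, where $M$ bounds $|f\circ J|$ and $|g\circ J|$ on $\mathcal V$.

## 3. MAIN RESULTS

### 3.1 Summation over One Period

Fix $k$ and put

$$a_\ell:=F_\ell(x_k),\qquad b_\ell:=F'_\ell(x_k).$$

By (5), both sequences change sign when $\ell$ increases by two. In particular, each sums to zero over any four consecutive indices.

**Lemma 1.** *Let $I\ni k$ be a set of four consecutive integers, with $x_\ell\in\mathcal V$ for $\ell\in I$. Suppose that numbers $p_\ell=O(1)$ satisfy*

$$x_{\ell+1}-x_\ell=\sqrt h\,(p_{\ell+1}-p_\ell)+O(h)\tag{7}$$

*whenever $\ell,\ell+1\in I$. Then*

$$\sum_{\ell\in I}F_\ell(x_\ell)=\sqrt h\sum_{\ell\in I}b_\ell p_\ell+O(h).\tag{8}$$

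*The remainder is uniform if the $O$-terms in the hypotheses are.*

**Proof.** Telescoping (7) gives $x_\ell-x_k=\sqrt h(p_\ell-p_k)+O(h)$. Since $F_\ell'$ and $F_\ell''$ are bounded on $\mathcal V$, Taylor's formula yields

$$F_\ell(x_\ell)=a_\ell+\sqrt h\,b_\ell(p_\ell-p_k)+O(h).$$

Sum over $I$ and use $\sum_I a_\ell=\sum_I b_\ell=0$. ∎

### 3.2 Single-Point Approach

We first recover Lemma 1 and Theorem 1 of Feiling et al. (2019).

**Theorem 1.** *Let $J,f,g\in C^2(\mathbb R,\mathbb R)$. Consider (3) with $k\ge0$ and $x_k,\dots,x_{k+3}\in\mathcal V$. Then, with a uniform remainder,*

$$x_{k+4}=x_k+h\big([f,g]-ff'-gg'\big)(J(x_k))\,\nabla J(x_k)+O(h^{3/2}).\tag{9}$$

*If, in addition, $r,\alpha:\mathbb R\to(0,\infty)$ and*

$$f=\sqrt r\cos\phi,\qquad g=\sqrt r\sin\phi,\qquad \phi=\frac12\ln r-\int\frac{\alpha}{r}\,dz,\tag{10}$$

*where the integral denotes any antiderivative, then*

$$x_{k+4}=x_k-h\,\alpha(J(x_k))\nabla J(x_k)+O(h^{3/2}).\tag{11}$$

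**Proof.** Put $p_\ell=\frac12(a_{\ell-1}-a_\ell)$, so that $p_{\ell+1}-p_\ell=a_\ell$ by (5). The maps $F_\ell$ are Lipschitz on $\mathcal V$, so (6) gives $F_\ell(x_\ell)=a_\ell+O(\sqrt h)$ uniformly on $I=\{k,\dots,k+3\}$. Thus (7) holds, and Lemma 1 gives $x_{k+4}-x_k=h\sum_I b_\ell p_\ell+O(h^{3/2})$. The products $b_\ell p_\ell$ have period two, hence

$$\sum_I b_\ell p_\ell=b_0(a_{-1}-a_0)+b_1(a_0-a_1)=\big(-(g+f)f'+(f-g)g'\big)(J(x_k))\,\nabla J(x_k).$$

This is (9). Under (10), $r=f^2+g^2$ is of class $C^2$, and $[f,g]-ff'-gg'=r\phi'-r'/2=-\alpha$. ∎

### 3.3 Two-Point Approach

The main result follows. Its first assertion is Theorem 3 of Feiling et al. (2019). The condition $k\ge2$ says only that the iterate $x_{k-4}$ in the hypothesis exists.

**Theorem 2.** *Let $J,f,g\in C^2(\mathbb R,\mathbb R)$. Consider (4) with $k\ge2$ and $x_{k-4},\dots,x_{k+2}\in\mathcal V$. Then*

$$x_{k+4}=x_k+h\,[f,g](J(x_k))\,\nabla J(x_k)+O(h^{3/2}).\tag{12}$$

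*Moreover, the remainder is uniform if $\mathcal V$ also contains those of $x_{k-6},x_{k-5}$ that exist.*

**Proof.** Let $k-2\le\ell\le k+1$. By (6) and Lipschitz continuity on $\mathcal V$, moving both evaluation points in (4) to $x_k$ changes the step by $O(h)$. With (5), this gives

$$x_{\ell+1}-x_\ell=\frac{\sqrt h}{2}(a_{\ell-2}+a_{\ell-1})+O(h)=\frac{\sqrt h}{2}(a_{\ell+2}-a_{\ell+1})+O(h).$$

So (7) holds with $p_\ell=\frac12a_{\ell+1}$. The products $b_\ell p_\ell$ have period two, and their sum over any four consecutive indices is

$$b_0a_1+b_1a_2=[f,g](J(x_k))\,\nabla J(x_k).$$

Four steps of (4) consist of two full periods:

$$x_{k+4}-x_k=\frac{\sqrt h}{2}\Bigg(\sum_{\ell=k-2}^{k+1}F_\ell(x_\ell)+\sum_{\ell=k-1}^{k+2}F_\ell(x_\ell)\Bigg).$$

Applying Lemma 1 to each sum proves (12). Finally, (6) was used only for the steps between $x_{k-4}$ and $x_k$, and under the additional hypothesis it is uniform for these steps. ∎

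**Remark 1.** The sequence $p_\ell$ describes the fast oscillation of the iterates, and it explains why (9) and (12) differ. A component of $p_\ell$ shifted by a quarter period against $a_\ell$ produces the bracket. A component proportional to $a_\ell$ produces $ff'+gg'$. The single-point oscillation has both components, whereas the two-point oscillation has only the first.

**Remark 2.** The iterates $x_{k-6},x_{k-5}$ serve only to make (6) uniform for the two oldest steps. The original proof also needs these steps to be $O(\sqrt h)$, see the terms $x_{-4}-x_0$ and $x_{-3}-x_0$ in its equation (A.8). If $f$ and $g$ are bounded, then (6) is always uniform and the additional hypothesis is unnecessary. In general, uniformity fails without it (Section 4).

**Remark 3.** The normalizations in (4) and (10) are the ones that the stated formulas require. A factor $\kappa\sqrt h$ in (4) would give the coefficient $4\kappa^2h$ in (12). The integrand $\alpha$ in (10) would give the gain $r\alpha$ in (11).

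### 3.4 Practical Convergence

For general $f,g$, define the gain

$$\alpha:=\begin{cases}ff'+gg'-[f,g]&\text{for algorithm (3)},\\ -[f,g]&\text{for algorithm (4)},\end{cases}\tag{13}$$

so that both (9) and (12) take the form (11). For (3), a prescribed gain is realized by (10). For (4), it is realized by the pairs $g=-f\int\alpha/f^2\,dz$ of Grushkovskaya et al. (2018). For these pairs $[f,g]=f^2(g/f)'=-\alpha$ where $f\neq0$, and $[f,g]=-\alpha$ extends by continuity to isolated zeros of $f$.

**Theorem 3.** *Let $J,f,g\in C^2(\mathbb R,\mathbb R)$, and let $x^*$ satisfy $\nabla J(x)(x-x^*)>0$ for all $x\ne x^*$. Consider (3) or (4), and suppose that the gain (13) is positive everywhere. Then for all $0<\delta_2<\delta_1$ there are $h^*,T>0$ such that*

$$x_k\in\mathcal U^{\delta_2}_{x^*}\quad\text{whenever}\quad h\in(0,h^*),\quad x_0\in\mathcal U^{\delta_1}_{x^*},\quad k\ge T/h.$$

The proof is in Appendix A.

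**Remark 4.** The case $\alpha=1$ gives Theorems 2 and 4 of Feiling et al. (2019), without their assumption that $J$ is radially unbounded. The entrance time $N$ in those theorems has to be read as $N(h)$, as it is written in (Feiling et al., 2022, Theorem 2). No $N$ independent of $h$ can work, since $x_N\to x_0$ as $h\to0$.

## 4. EXAMPLES

Two examples show that the conditions in Theorem 2 are not artifacts of the proof. Both use (4) with $J(x)=x^2$ and $f=0$, so that $[f,g]=0$. We write $c=\sqrt h/2$.

**Start-up.** Let $g(z)=z$ and $x_0=1$. Then $x_1=1+c$ and $x_3=1+c+O(c^2)$, so

$$x_4-x_0=2c(x_0^2-x_1^2)=-h+O(h^{3/2}),$$

$$x_5-x_1=c(x_0^2-2x_1^2+x_3^2)=-h/2+O(h^{3/2}).$$

Hence (12) does not extend to $k=0$ or $k=1$.

**Uniformity.** Choose a smooth $g$ with $g(z)=z$ on $[0,9]$ and $g(4^n)=2^{n(n-1)/2}$ for all integers $n\ge2$. Take $c=2^{-n(n-1)/2}$ and $x_0=-2^{n+1}$. Then

$$(x_1,\dots,x_6)=(-2^n,\ 0,\ -1,\ -2,\ -2+c,\ -2+2c).$$

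As $n\to\infty$, we further have $x_7=-2-2c+O(c^2)$ and $x_8=-2-6c+O(c^2)$. Thus $x_2,\dots,x_8\in\mathcal V=[-3,3]$ for large $n$, but

$$x_{10}-x_6=2c(x_7^2-x_5^2)=6h+O(h^{3/2}).$$

So the condition $x_{k-4},\dots,x_{k+2}\in\mathcal V$ alone does not make the remainder in (12) uniform.

## 5. CONCLUSION

For scalar problems with $C^2$ data, the four-step formulas of the single- and two-point ES algorithms follow from one sum over a period. The only input that depends on the algorithm is its leading-order oscillation. For the two-point rule this oscillation is $\frac12a_{\ell+1}$, and the sum is the Lie bracket. With a positive gain and a gradient pointing away from the minimizer, the formulas give semi-global practical convergence within $O(1/h)$ steps.

## Appendix A. PROOF OF THEOREM 3

Feiling et al. (2018) treat decrease, invariance and attraction in three stages, using sublevel sets of $J$. We use the squared distance to $x^*$, a standard choice (cf. Abdelfattah et al. (2027)), and obtain all three from one induction.

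Translate so that $x^*=0$. Let $\mathcal V=[-2\delta_1,2\delta_1]$, let $M$ be as in Section 2, and put

$$\mu:=\min\big\{\alpha(J(x))\,x\,\nabla J(x):\ \delta_2/2\le|x|\le2\delta_1\big\}>0.$$

By Theorems 1 and 2, formula (11) holds with a uniform remainder whenever $k\ge2$ and $x_0,\dots,x_{k+3}\in\mathcal V$. Squaring it gives a constant $C$ such that, under these conditions and for $h\le1$,

$$x_{k+4}^2\le x_k^2-2h\,\alpha(J(x_k))\,x_k\nabla J(x_k)+Ch^{3/2}.\tag{A.1}$$

Choose $h^*\in(0,1]$ with

$$5M\sqrt{h^*}\le\delta_2/2,\qquad C\sqrt{h^*}\le\mu,\qquad \mu h^*\le\delta_1^2.$$

Let $h<h^*$ and $|x_0|\le\delta_1$. We show by induction that

$$x_j^2\le B_j:=\max\{\delta_2^2,\ 4\delta_1^2-\mu hj/4\},\qquad j\ge0.\tag{A.2}$$

Note that (A.2) implies $x_j\in\mathcal V$.

For $j\le5$, successive use of the step bound gives $|x_j|\le\delta_1+jM\sqrt h\le\frac32\delta_1$. Since $B_j\ge\frac{11}4\delta_1^2$ for these $j$, (A.2) holds.

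Now let $j=k+4\ge6$, and assume (A.2) for all smaller indices. If $|x_k|\le\delta_2/2$, then $|x_{k+4}|\le\delta_2/2+4M\sqrt h\le\delta_2$. Otherwise, (A.1) gives

$$x_{k+4}^2\le x_k^2-\mu h\le B_k-\mu h\le B_{k+4}.$$

This proves (A.2), and the theorem follows with $T=16\delta_1^2/\mu$. ∎
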